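# Markov Games: How Long the Receding Horizon Must Be

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the horizon that receding horizon control needs in finite two-person zero-sum Markov games with the average cost criterion. The games have $s$ states, costs in $[0,1]$, a self-loop at every state, and no positive transition probability below $p$. We ask that the minimizer's policy, computed with zero terminal cost, be $\epsilon$-optimal against a best response. We find the worst-case order of the horizon as $p\to0$, for fixed $s$ and small fixed $\epsilon$.

For irreducible games, the setting of Chang and Marcus, the order is $p^{-\lfloor s/2\rfloor}\ln(1/\epsilon)$, and we identify the constant in front of the logarithm. In unichain games value iteration can need order $p^{-(s-1)}$ steps. We prove that with perfect information a horizon $O(s^2p^{-\lfloor s/2\rfloor}/\epsilon)$ is nevertheless enough. This is optimal in $p$, and for odd $s$ also in $\epsilon$. A single state with simultaneous moves raises the necessary horizon to order $p^{-(s-1)}\ln(1/\epsilon)$.

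**Keywords:** Markov game, receding horizon control, average cost, value iteration, lower bound

## 1 Introduction

A receding horizon controller solves the $H$-stage game at the current state, plays the first action of the solution, and repeats. Following the work of Hernández-Lerma and Lasserre [10] on Markov decision processes (MDPs), Chang and Marcus [6] bounded the error of this control in zero-sum Markov games. For the average cost they assumed irreducibility and a self-loop at every state. They obtained the bound $2\eta^{(H-1)/(s-1)}C_{\max}$, where $s$ is the number of states, $C_{\max}$ bounds the costs, and $\eta<1$ is an ergodicity coefficient. Such a bound is meant to tell the minimizer how large $H$ should be. However, $\eta$ is left implicit, and no lower bound is given.

In this paper we determine how large $H$ has to be. Let costs lie in $[0,1]$, and let $p$ bound from below all self-loop probabilities and all other positive transition probabilities. For a class of such games, let $H^*$ be the least horizon from which on every receding horizon policy, in every game of the class, is $\epsilon$-optimal against a best response. Put $\lambda=2$ for even $s$ and $\lambda=1$ for odd $s$. For $s\ge2$, $0<\epsilon<1/12$ and $p\to0$, the following bounds hold.

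| Class | $\kappa$ | $\liminf p^\kappa H^*$ is at least | $\limsup p^\kappa H^*$ is at most |
|---|---|---|---|
| irreducible | $\lfloor s/2\rfloor$ | $\lambda^{-1}\ln\frac1{12\epsilon}$ | $\lambda^{-1}\ln\frac1\epsilon$ |
| unichain, perfect information | $\lfloor s/2\rfloor$ | $\lambda^{-1}\ln\frac1{12\epsilon}$, and $\frac1{2\epsilon}$ for odd $s$ | $15000\,s^2/\epsilon$ |
| unichain | $s-1$ | $\ln\frac1{4\epsilon}$ | $(s-1)\ln\frac1\epsilon$ |

The first row shows exactly how far the analysis of [6] can be improved under its own hypotheses. The other two rows are our main result. In both classes value iteration can need order $p^{-(s-1)}$ steps. With perfect information the *policy* is good at roughly the square root of that horizon, and with simultaneous moves it need not be.

The intuition is as follows. A region that takes much longer than $p^{-\lfloor s/2\rfloor}$ steps to leave must contain more than half of the states. The remaining states are too few to hide a path into it. A pure policy therefore enters the region either never or at a rate that the short horizon detects. A randomized action can enter it at a rate of order $1/H$, whatever $H$ is.

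The upper bound in the last row is due in substance to Van der Wal [12], on whose analysis [6] builds. Later work also bounds the convergence of value iteration. Chatterjee and Ibsen-Jensen [7] gave an exponential bound for irreducible games. Allamigeon *et al.* [2] gave bounds in terms of the bias vector for turn-based games. Akian *et al.* [1] obtained contraction factors $1-\vartheta^{\,j}$, where $\vartheta$ is comparable to $p$ and $j$ is a combinatorial index bounded by the number of states. That $\lfloor s/2\rfloor$ steps give a contraction under irreducibility is a simple count, and our contribution in the first row is the constant and the matching example. No bound on the convergence of value iteration on the whole state space can give the second row. Examples in which value iteration is slow to find a good policy are well known for discounted MDPs (see, e.g., [9]), but we know of no earlier bounds matching those above.

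Our main tool is an estimate for the increments of value iteration that is linear in a one-sided bound on the values (Lemma 3.1). The dimension-free estimate of Baillon and Bruck [3], which is sharp in general [5], would require a horizon quadratic in that bound and would cancel the whole gain. We use the finite dimension through a pigeonhole argument over coordinates. This idea is familiar from the study of periodic orbits of nonexpansive maps [11].

Section 2 sets up the model. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 lists what remains open.

## 2 Markov Game

Let $X$ be a set of $s$ states. At $x\in X$ the minimizer chooses an action $a$ and the maximizer an action $b$, simultaneously and from finite sets. The minimizer pays $c(x,a,b)$, and the next state is $y$ with probability $P(y|x,a,b)$. We assume the following throughout.

**Assumption 2.1** *We have $s\ge2$, $0<p\le1/2$ and $0\le c\le1$. Each $P(y|x,a,b)$ is either zero or at least $p$, and $P(x|x,a,b)\ge p$.*

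We write $k=\lfloor s/2\rfloor$ and $\mathrm{sp}(v)=\max v-\min v$. For stationary randomized policies $\pi$ and $\phi$, let $P^{\pi,\phi}$ be the transition matrix and $J(\pi,\phi)$ the average cost. The equilibrium value is $J^*$. Define
$$Tv(x)=\mathrm{val}\Big[c(x,a,b)+\sum_yP(y|x,a,b)v(y)\Big]_{a,b},$$
where val is the value of a matrix game. An action is *optimal for $v$* if it is optimal in this matrix game. Let
$$V_0=0,\qquad V_n=TV_{n-1},\qquad D_n=V_n-V_{n-1}.$$
A *receding $H$-horizon policy* $\pi_H$ or $\phi_H$ uses at every state a randomized action that is optimal for $V_{H-1}$. The *loss* of $\pi_H$ is
$$\mathcal E(\pi_H)=\max_{x,\phi}\,[J(\pi_H,\phi)(x)-J^*(x)].$$

A nonempty set $A\subseteq X$ is *closable* if every $x\in A$ has an action pair with $P(A|x,a,b)=1$. We consider three properties.

- The game is *irreducible* if every pure stationary pair gives an irreducible chain. Equivalently, $X$ is the only closable set.
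- It is *unichain* if every such pair gives one recurrent class. Equivalently, any two closable sets meet.
- It has *perfect information* if at each state one of the players has only one action.

Exchanging the players and replacing $c$ by $1-c$ preserves all three properties. An upper bound on the loss therefore applies to $\phi_H$ as well. Hence it also bounds the errors $|J(\pi_H,\phi_H)-J^*|$ and $J(\pi_H,\phi^*)-J^*$ studied in [6], where $\phi^*$ is an equilibrium policy.

### 2.1 Some preliminaries

Call a stochastic matrix *admissible* if its row $x$ is a convex combination of the rows $P(\cdot|x,a,b)$. Its diagonal entries are at least $p$. If $A$ is nonempty and not closable, then some $x\in A$ leaves $A$ with probability at least $p$ under every admissible matrix.

If $(\pi,\phi)$ is optimal for $v$ and $(\pi',\phi')$ is optimal for $w$, then
$$P^{\pi,\phi'}(v-w)\le Tv-Tw\le P^{\pi',\phi}(v-w).\tag{1}$$
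Thus $Tv-Tw=Q(v-w)$ for some admissible $Q$. In particular, $D_{n+1}=Q_nD_n$ with $Q_n$ admissible, and $0\le D_n\le1$.

The next lemma is essentially Van der Wal's [12]. We include its short proof.

**Lemma 2.1** *In a unichain game, any product of $s-1$ admissible matrices multiplies $\mathrm{sp}$ by at most $1-p^{s-1}$.*

**Proof:** Up to a constant, $v$ is a nonnegative combination of indicators with total weight $\mathrm{sp}(v)$. So it suffices to treat $f_0=1_A$. Let $f_j=Q_jf_{j-1}$, $A_j=\{f_j>1-p^j\}$ and $B_j=\{f_j<p^j\}$.

The self-loops give $A_{j+1}\subseteq A_j\subseteq A$ and $B_{j+1}\subseteq B_j\subseteq X\setminus A$. While both sets are nonempty, one of them is not closable and loses a state at the next step. Hence $A_{s-1}$ or $B_{s-1}$ is empty. ∎

In a unichain game, therefore, $D_n$ converges geometrically to a constant. This constant is $J^*$, and $\min D_n\le J^*\le\max D_n$. The limit $h=\lim(V_n-nJ^*)$ satisfies $Th=h+J^*$. Monotonicity of $T$ gives
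$$V_n\le nJ^*+h-\min h,\qquad\text{and hence}\qquad\min V_n\le nJ^*.\tag{2}$$

Let $\mu$ be the stationary distribution of $P^{\pi_H,\phi}$. Integrating $c^{\pi_H,\phi}+P^{\pi_H,\phi}V_{H-1}\le V_H$ against $\mu$ gives
$$J(\pi_H,\phi)\le\sum_x\mu(x)D_H(x).\tag{3}$$
Consequently
$$\mathcal E(\pi_H)\le\mathrm{sp}(D_H)\le(1-p^{s-1})^{\lfloor(H-1)/(s-1)\rfloor},$$
which is the upper bound in the last row of the table.

## 3 Receding Horizon Control

### 3.1 Irreducible games

**Theorem 3.1** *Let the game be irreducible, and put $\alpha=\lambda p^k(1-p)/(1+p)$. Then for all $H\ge1$,*
$$\mathcal E(\pi_H)\le\mathrm{sp}(D_H)\le\frac{(1-\alpha)^{H-1}}{1-p}.$$

**Proof:** Let $Q$ be admissible. Let $d_1\ge\dots\ge d_s$ and $d'_1\ge\dots\ge d'_s$ be the sorted entries of a vector $D$ and of $QD$.

Fix $i<s$. Some state among the top $i$ moves outside the top $i$ with probability at least $p$. Each of the other $s-i$ states stays where it is with probability at least $p$. So $s-i+1$ entries of $QD$ are at most $(1-p)d_1+pd_{i+1}$. The same argument applies from below, and we get
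$$d'_i\le(1-p)d_1+pd_{i+1},\qquad d'_{s+1-i}\ge(1-p)d_s+pd_{s-i}.$$
With $e_i=d_i-d_{s+1-i}$, and $e_i'$ defined likewise, this gives
$$e'_i\le(1-p)e_1+pe_{i+1},\qquad1\le i\le k.\tag{4}$$
Here $e_{k+1}=0$ for odd $s$, and $e_{k+1}=-e_k$ for even $s$. For $s=2$, (4) reads $e_1'\le(1-2p)e_1$, which proves the claim.

For $s\ge3$, put $w_i=p^{i-1}$, except that $w_k=p^{k-1}/(1+p)$ when $s$ is even. Let $\Phi(D)=\sum_{i\le k}w_ie_i$, so that $e_1\le\Phi(D)\le e_1/(1-p)$. Summing (4) with these weights gives
$$\Phi(QD)\le\Phi(D)-\alpha'e_1,$$
where $\alpha'=p^k$ for odd $s$ and $\alpha'=2p^k/(1+p)$ for even $s$. Hence $\Phi(QD)\le(1-\alpha)\Phi(D)$. Iterate this, starting from $\mathrm{sp}(D_1)\le1$. ∎

### 3.2 From values to increments

A bound on $V_n$ controls the increments $D_n$ on average, whereas (3) involves the single increment $D_H$. The following lemma closes this gap. It needs only Assumption 2.1.

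**Lemma 3.1** *Let $\theta\ge0$, $0<\epsilon<1$ and $K\ge\max(s,1/p)$. Suppose that $\max V_\ell\le\theta\ell+K$ for all $\ell\le17K/\epsilon$. Then $\max D_H\le\theta+\epsilon$ for all $H\ge1200s^2K/\epsilon$.*

**Proof:** Put $E_n^\ell=V_{n+\ell}-V_n$ and $F_n(\ell)=\max E_n^\ell$. By (1),
$$E_{n+1}^\ell(x)\le pE_n^\ell(x)+(1-p)F_n(\ell),\tag{5}$$
so $F_n(\ell)$ is nonincreasing in $n$. We also have the identity
$$E_n^\ell+E_{n+d}^\ell=E_n^{\ell+d}+E_{n+d}^{\ell-d},\qquad0\le d\le\ell.\tag{6}$$

We claim that if $\epsilon/4<\beta\le1/4$ and $F_{n_0}(1)\le\theta+4\beta$, then $F_n(1)\le\theta+2\beta$ for some $n\le n_0+150s^2K/\beta$. Since $F_0(1)\le1$, we can apply the claim with $\beta=1/4,1/8,\dots$ until $2\beta\le\epsilon$. The total time is less than $1200s^2K/\epsilon$, and the lemma follows.

To prove the claim, let $\Lambda=\lceil4K/\beta\rceil\le17K/\epsilon$ and
$$G_n(\ell)=\frac{F_{n_0+n}(\ell)-\theta\ell}{\beta}.$$
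The hypotheses give $G_n(\ell)\le\min(4\ell,\Lambda/4)$ for $0\le\ell\le\Lambda$.

*Step 1: long lags.* Let $\chi(\ell)=\ell-\frac23\ell^{3/2}\Lambda^{-1/2}$. This function increases on $[0,\Lambda]$, exceeds $\Lambda/4$ on $[\Lambda/2,\Lambda]$, and has $\chi''(\ell)=-1/(2\sqrt{\ell\Lambda})$. Define
$$\Psi_n=\max_{0\le\ell\le\Lambda}[G_n(\ell)-\chi(\ell)].$$
Then $\Psi_n$ is nonincreasing and lies in $[0,\Lambda/4]$.

Suppose that $n\ge\Lambda$ and $\Psi_n>4s$, and let $\ell$ attain the maximum. Then $s<\Psi_n/4\le\ell<\Lambda/2$. Put $d_0=\lfloor\ell/s\rfloor\ge\ell/(2s)$ and $t=sd_0\le\ell$.

For each $j=0,\dots,s$, choose a state that maximizes $E^\ell_{n_0+n-jd_0}$. Two of these $s+1$ states coincide, and their times differ by some $d\in[d_0,t]$. Evaluate (6) at that state and use monotonicity in time to obtain
$$2G_n(\ell)\le G_{n-t}(\ell+d)+G_{n-t}(\ell-d).$$
Since $\ell+d\le2\ell<\Lambda$ and $d^2\ge t\ell/(2s^2)$, it follows that
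$$\Psi_{n-t}-\Psi_n\ge\chi(\ell)-\frac{\chi(\ell+d)+\chi(\ell-d)}2\ge\frac{d^2}{4\sqrt{2\ell\Lambda}}\ge\nu t\sqrt\ell,\qquad\nu=\frac1{12s^2\sqrt\Lambda}.$$
As $\sqrt{\Psi_n}\le2\sqrt\ell$ and $\nu t\le\sqrt\ell$, this implies
$$\sqrt{\Psi_{n-t}}\ge\sqrt{\Psi_n}+\nu t/5.$$

Repeat this backward step until the time falls below $\Lambda$. We get $\sqrt\Lambda/2\ge\nu(n-\Lambda)/5$, that is, $n\le\Lambda+30s^2\Lambda$. Therefore
$$G_n(\ell)\le\ell+4s\qquad\text{for }n\ge31s^2\Lambda,\ \ell\le\Lambda.$$

*Step 2: short lags.* Note that $\Lambda\ge16K\ge8s$. For $n\ge31s^2\Lambda$ define
$$\Psi'_n=\max_{0\le\ell\le8s}\Big[G_n(\ell)-2\ell+\frac{\ell^2}{16s}\Big]\in[0,4s].$$
The bracket is nonpositive at both endpoints. So if $\Psi'_{n+1}>0$, the maximum is attained at an interior $\ell$.

Apply (5), and (6) with $d=1$, at a state that maximizes $E^\ell_{n_0+n+1}$. This gives
$$(1+p)G_{n+1}(\ell)\le p\,[G_n(\ell+1)+G_n(\ell-1)]+(1-p)G_n(\ell).$$
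Hence
$$\Psi'_{n+1}\le\Psi'_n-\frac{p}{8s(1+p)}\le\Psi'_n-\frac p{12s}.$$
Since $48s^2/p\le3s^2\Lambda$, we have $\Psi'_n=0$, and so $G_n(1)\le2$, at $n=34s^2\Lambda\le150s^2K/\beta$. This proves the claim. ∎

### 3.3 Unichain games with perfect information

**Theorem 3.2** *Let the game be unichain with perfect information, and let $0<\epsilon<1$. Then every receding horizon policy satisfies $\mathcal E(\pi_H)\le\epsilon$ whenever*
$$H\ge15000\,s^2p^{-k}/\epsilon.$$

We first prove two lemmas under these hypotheses. With perfect information, an optimal randomized action is a mixture of optimal pure actions, so we may speak of pure actions only. Define
$$r_0=0,\qquad r_{j+1}=(r_j+1)/p,\qquad R=r_k.$$
Then $p^{-k}\le R\le2p^{-k}$.

**Lemma 3.2** *Suppose that $0\le Tv-v\le1$, and put $u=v-\min v$.*

*(i) If the minimizer's action $a$ at $x$ is optimal for $v$, and $P(y|x,a,b)>0$ for some $b$, then $u(y)\le(u(x)+1)/p$.*

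*(ii) The set $\{v\le\min v+R\}$ has at least $k+1$ states or contains a closable set. The same holds for $\{v\ge\max v-R\}$.*

**Proof:** For (i), we have $p\,u(y)\le\sum_{y'}P(y'|x,a,b)u(y')\le Tv(x)-\min v\le u(x)+1$.

For (ii), consider the nested nonempty sets $\{u\le r_j\}$, $0\le j\le k$. If they increase strictly, the last has at least $k+1$ states. If two consecutive ones coincide, that set is closable by (i). The second assertion follows by exchanging the players. ∎

The next lemma shows that $V_n$ can stray far from $nJ^*$ in only one direction.

**Lemma 3.3** *At least one of the following holds.*

*(a) For all $n$, $V_n\le nJ^*+2R$ on $X$.*

*(b) There is a closable set $L^*$ such that, for all $n$, $V_n\ge nJ^*-2R$ on $X$ and $V_n\le nJ^*+R$ on $L^*$.*

**Proof:** Suppose first that $k+1$ states satisfy $h\le\min h+R$. Choose $\psi$ to minimize $\sum_x\psi(x)$ over the nonempty compact set defined by
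$$0\le\psi\le h-\min h,\qquad T\psi\le\psi+J^*.$$
We show that $\max\psi\le2R$. This gives (a), because $V_n\le nJ^*+\psi$.

Assume that $\max\psi>2R$. On each set $U_j=\{\psi\ge\max\psi-r_j\}$ with $j\le k$, we have $\psi>R$. These sets therefore have at most $s-k-1\le k$ states, and $U:=U_j=U_{j+1}$ for some $j<k$.

Let $\psi'=\psi-\delta1_U$ with $\delta>0$ small. At $x\in U$, let the minimizer play an action that is optimal for $\psi$, and consider any reply.

- If the pair stays in $U$, its matrix entry falls by $\delta$ when $\psi$ is replaced by $\psi'$.
- If the pair can leave $U$, its entry for $\psi$ is strictly less than $1+\max\psi-pr_{j+1}=\max\psi-r_j\le\psi(x)$.

So $T\psi'\le\psi'+J^*$ on $U$ for small $\delta$. Outside $U$ the same inequality follows from monotonicity. This contradicts the choice of $\psi$.

In the remaining case, Lemma 3.2 gives a closable set $L^*\subseteq\{h\le\min h+R\}$, and (2) gives $V_n\le nJ^*+R$ on $L^*$. If $k+1$ states satisfy $h\ge\max h-R$, the argument above with the players exchanged gives (b). Otherwise $\{h\ge\max h-R\}$ contains a closable set, which must meet $L^*$. Then $\mathrm{sp}(h)\le2R$, and (2) gives (a). ∎

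**Proof of Theorem 3.2:** Put $K=6R$, so that $\max(s,1/p)\le K\le12p^{-k}$. If $\max V_\ell\le\ell J^*+K$ for all $\ell\le17K/\epsilon$, then Lemma 3.1 and (3) finish the proof.

Otherwise fix $\ell\le17K/\epsilon$ with $\max V_\ell>\ell J^*+6R$. Alternative (b) of Lemma 3.3 must hold. We will find a set of at most $k$ states that all later receding horizon policies keep closed. Write $u_n=V_n-\min V_n$.

*Step 1: most states stay expensive.* The set $Y_0=\{V_\ell\ge\max V_\ell-R\}$ is disjoint from $L^*$, so it contains no closable set. By Lemma 3.2, $|Y_0|\ge k+1$. For $n\ge\ell$,
$$V_n\ge V_\ell+\min V_{n-\ell}\ge V_\ell+(n-\ell)J^*-2R.$$
Together with (2), this gives $u_n>3r_k$ on $Y_0$.

*Step 2: so do the states that cannot avoid them.* Form $Y_{i+1}$ by adding to $Y_i$ each state at which every action of the minimizer has a reply that enters $Y_i$ with positive probability. The sequence stops growing after some $q$ steps, with $k+1+q\le|Y_q|\le2k+1$.

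By induction on $i\le q$, we have $u_n>3r_{k-i}$ on $Y_i$ for $n\ge\ell+i$. Indeed, $\min V_{n+1}\le\min V_n+1$, so at a newly added state
$$u_{n+1}\ge3pr_{k-i}-1>3r_{k-i-1}.$$

Let $Z=X\setminus Y_q$ and $z=|Z|$. Since $u_n$ vanishes somewhere, $1\le z\le k-q$. Therefore
$$u_n>3r_z\quad\text{outside }Z,\qquad n\ge\ell+k.\tag{7}$$
At each $x\in Z$ the minimizer has an action $\sigma(x)$ that keeps the process in $Z$ against every reply.

*Step 3: optimal actions stay in $Z$.* Fix $n\ge\ell+k$. By (7), the sets $\{u_n\le r_j\}$, $0\le j\le z$, lie in $Z$. Two consecutive ones coincide, so there is a closable set on which $u_n\le r_{z-1}$.

Next consider the sets $U_j=\{x\in Z:V_n(x)\ge\max_ZV_n-r_j\}$, $0\le j\le z$. At $x\in U_j$, pair $\sigma(x)$ with an action of the maximizer that is optimal for $V_n$. The next state lies in $Z$, and the expectation of $V_n$ there is at least $V_n(x)-1$. As in Lemma 3.2(i), the next state lies in $U_{j+1}$. So some $U_j$ with $j\le z-1$ is closable.

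These two closable sets meet, and hence $u_n\le2r_{z-1}$ on all of $Z$. By Lemma 3.2(i), an optimal action of the minimizer at a state of $Z$ leads only to states with $u_n\le2r_z$. By (7), those states are in $Z$. Thus every $\pi_m$ with $m\ge m_0:=\ell+k+1$ keeps $Z$ closed.

*Step 4: convergence on $Z$.* Restrict the game to $Z$, allowing the minimizer only actions that stay in $Z$. The restricted game is unichain and has at most $k$ states. By (1) and Step 3, the vectors $D_m|_Z$, $m\ge m_0$, evolve under its admissible matrices.

In particular their minima increase and their maxima decrease. Since $D_m\to J^*$, the number $J^*$ lies between the two. Lemma 2.1 (or nothing, if $z=1$) gives
$$\max_ZD_H-J^*\le(1-p^k)^{\lfloor(H-m_0)/k\rfloor}\le\epsilon,$$
where we used $m_0\le204p^{-k}/\epsilon+k+1$.

For every $\phi$, the only recurrent class of $P^{\pi_H,\phi}$ lies in $Z$. Now (3) gives the result. ∎

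## 4 Examples That Need Long Horizons

Let $p\le1/3$. All our examples are built from the standard success-run chain. A *well of depth $m$* has states $1,\dots,m$, and we call state 1 its *bottom*. From state $i$ the process advances to $i+1$ with probability $p$, and advancing from $m$ means leaving the well. At the bottom it otherwise stays. At $i\ge2$ it stays with probability $p$ and falls to the bottom with probability $1-2p$.

Let $\tau$ be the time to leave the well, starting from the bottom, and put $q_m=p\,(p/(1-p))^{m-1}$.

**Lemma 4.1** *As $p\to0$, $p^m\tau$ converges in law to an exponential variable of mean one, and $p^mE\tau\to1$. If the probability of advancing from the bottom is doubled, then $p^mE\tau\to1/2$. In both cases the expected time spent away from the bottom is $o(p^{-m})$.*

**Proof:** The number of stages at the bottom is geometric with parameter $q_m\sim p^m$, or $2q_m$ after doubling. Each such stage is followed, in expectation, by at most $2p/(1-2p)$ stages elsewhere in the well. ∎

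For instance, let a well of depth $s-1$ with cost 1 lead to an absorbing state with cost 0. Then $J^*=0$, while at the bottom $D_H\to e^{-t}$ for $H=\lfloor tp^{-(s-1)}\rfloor$. So value iteration can need order $p^{-(s-1)}$ steps even in the class of Theorem 3.2.

In each of the next three examples the receding horizon policy is unique at the horizons considered. The lower bounds therefore do not depend on how ties are broken.

### 4.1 Two equal wells

**Theorem 4.1** *Let $0<\epsilon<1/12$ and $0<t<\lambda^{-1}\ln\frac1{12\epsilon}$. For all small $p$ there is an irreducible $s$-state game, in which the maximizer has no choices, such that $\mathcal E(\pi_H)>\epsilon$ for every $H\le tp^{-k}$.*

**Proof:** Choose $\xi$ with $12\epsilon<\xi<e^{-\lambda t}$. Take two wells of depth $k$, a cheap one with cost 0 and an expensive one with cost $1/2$.

For even $s$, leaving either well leads to the bottom of the other. For odd $s$, both wells lead to a middle state with cost $1/4$. That state loops with probability $p$ and moves to each bottom with probability $(1-p)/2$.

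The only choice is at the bottom $o$ of the expensive well. Besides the ordinary action, the minimizer may *hurry*. This costs an extra $\delta=(1-\xi)/4$ and doubles the probability of advancing to the next state $o'$.

By symmetry, the ordinary policy has average cost $1/4$. By Lemma 4.1, the average cost of hurrying tends to
$$\frac{1/2+\delta}3=\frac14-\frac\xi{12}.$$
It remains to show that $\pi_H$ does not hurry.

Let $x_n$ be the ordinary chain started at $o$. Let $S_n$ be the probability that $x_n$ is in the expensive well minus the probability that it is in the cheap well. Suppose that the ordinary action is optimal at all horizons up to $n$. At horizon $n+1$, the value of hurrying exceeds that of the ordinary action by
$$\delta+p\,[V_n(o')-V_n(o)]=\delta+Ec(x_n)-\tfrac12=\frac{S_n-\xi}4.$$

For odd $s$, symmetry gives $S_n=\Pr(\tau>n)$. For even $s$, $S_n=E(-1)^{N_n}$, where $N_n$ counts renewals with interarrival time $\tau$. By Lemma 4.1, the rescaled renewal process tends to a Poisson process. In both cases, then, $S_n\to e^{-\lambda u}$ whenever $p^kn\to u$.

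Hence, for small $p$, we have $S_n>\xi$ for all $n\le tp^{-k}$. Induction on $n$ completes the proof. ∎

Because the maximizer has no choices, the loss here equals both errors studied in [6]. Theorems 3.1 and 4.1 thus determine the necessary horizon for those errors as well, to within $(\lambda^{-1}\ln12+o(1))\,p^{-k}$.

### 4.2 Two unequal wells

Without irreducibility, the logarithmic dependence on $1/\epsilon$ cannot be kept in Theorem 3.2.

**Theorem 4.2** *Let $s=2k+1$, $0<\epsilon<1/2$ and $0<t<1/(2\epsilon)$. For all small $p$ there is a unichain $s$-state game, in which the maximizer has no choices, such that $\mathcal E(\pi_H)>\epsilon$ for every $H\le tp^{-k}$.*

**Proof:** Choose $\xi\in(\epsilon,1/2)$ with $\xi t<1/2$. Take a well of depth $k$ with cost $1/2$ and a well of depth $k+1$ with cost $1/2-\xi$. Leaving either well leads to the bottom of the other.

At the bottom $o$ of the first well the minimizer has two actions. She may *wait*, which costs $1/2$ and stays at $o$. Or she may *search*, which costs 1 and uses the transitions of the well. The state $o$ is accessible from everywhere under both policies, so the game is unichain.

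Waiting has average cost $1/2$. By Lemma 4.1, the average cost of searching tends to $1/2-\xi$.

Suppose that waiting is optimal at all horizons up to $n$, so that $V_n(o)=n/2$. Searching once and then waiting costs an extra $1/2$. It reaches the second well with probability $q_k$ at most, and saves at most $\xi n$ there. Waiting is therefore strictly better at horizon $n+1$ if $\xi nq_k<1/2$. For small $p$ this holds for all $n\le tp^{-k}$. ∎

### 4.3 One simultaneous move

**Theorem 4.3** *For every $s\ge2$ there is a family of unichain $s$-state games, indexed by $p$, with one state where both players have two actions and no choices elsewhere, such that for each $t>0$ and $H=\lfloor tp^{-(s-1)}\rfloor$,*
$$\liminf_{p\to0}\mathcal E(\pi_H)\ge\frac{e^{-t}}{2(2-e^{-t})}>\frac{e^{-t}}4.$$

**Proof:** Let $m=s-1$. A well of depth $m$ with cost 1 leads to a state 0. There the minimizer plays *safe* or *risky*, and the maximizer plays *left* or *right*. The pair (safe, left) costs $1/2$, and the other pairs cost 0. The pair (risky, right) moves to the bottom of the well with probability $1-p$ and stays with probability $p$. The other pairs stay at 0.

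State 0 is accessible from everywhere, so the game is unichain. Always playing safe shows that $J^*\le1/2$.

Put $y_n=V_n(1)-V_n(0)$ and $z_n=(1-p)y_n$. Conditioning on the exit time gives
$$y_n=\sum_{j=0}^{n-1}\Pr(\tau>j)\,[1-D_{n-j}(0)].\tag{8}$$
The safe action shows that $D_n(0)\le1/2$ for every $n$. Hence
$$y_n\ge\tfrac12\sum_{j<n}\Pr(\tau>j)\ge0.\tag{9}$$

After subtracting $V_n(0)$, the matrix game at state 0 and horizon $n+1$ is
$$\begin{pmatrix}1/2&0\\0&z_n\end{pmatrix}.$$
Its value is $D_{n+1}(0)=z_n/(2z_n+1)$. The minimizer's unique optimal action plays risky with probability $1/(2z_n+1)$.

Fix $N$. By (9) and Lemma 4.1, for small $p$ we have $z_n\ge N/4$ for all $n\ge N$. So all but $N$ of the brackets in (8) lie in $[\frac12,\frac12+\frac1N]$. Letting $p\to0$ and then $N\to\infty$ gives
$$p^my_{H-1}\to\frac12\int_0^te^{-u}\,du=\frac{1-e^{-t}}2.$$

Now let the maximizer always play right against $\pi_H$. A stage at state 0 costs nothing. With probability $\omega=(1-p)/(2z_{H-1}+1)$ it starts an excursion of mean length $E\tau$, with cost 1 per stage. Since $\omega E\tau\to1/(1-e^{-t})$,
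$$J(\pi_H,\text{right})=\frac{\omega E\tau}{1+\omega E\tau}\longrightarrow\frac1{2-e^{-t}}.$$
Subtracting $1/2\ge J^*$ gives the result. ∎

We remark that the unichain hypothesis cannot simply be dropped. Replace the well by one absorbing state with cost 1. At every horizon $\pi_H$ still plays risky with positive probability, so the reply right yields average cost 1. From state 0, playing safe guarantees at most $1/2$. No horizon then suffices. Discontinuities of this kind are classical in games with absorbing states [4, 8].

## 5 Research Directions

The exponent of $1/p$ is now determined for each of the three classes, but some finer questions remain. In the unichain case with perfect information we have not determined the dependence on $\epsilon$ for even $s$. Nor do we know whether the factor $s^2$ is needed.

Theorem 4.3 concerns a best response of the maximizer. When both players use receding horizon policies in a unichain game, our results only place the exponent between $\lfloor s/2\rfloor$ and $s-1$. We have also not treated multichain games with perfect information. Lemma 3.1 needs no recurrence hypothesis and may be of use there.
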